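\documentclass[11pt]{amsart}

\usepackage[left=3cm, right=3cm, top=3cm, bottom=4cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\renewcommand{\phi}{\varphi}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\ct}{ct}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

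\title[Squared moduli of the UBM]{Squared moduli of the unitary Brownian motion: from one column to the whole matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the squared moduli of the entries in $k$ columns of a Brownian motion on the unitary group $\U_N$. For one column, Nechita and Pellegrini described their law by a PDE for the Laplace transform. We approximate this law by an explicit Gaussian model, with a total variation error $O((1+t)e^{-t})$ which is uniform in the dimension and in the initial state. We deduce, as $N\to\infty$, the cutoff time from every initial state and all the possible limit profiles. We then allow any $2\leq k\leq N$. If $P$ is the matrix of initial squared moduli, the $k$ columns, taken modulo row and column phases, have a cutoff at time $\log(N\|P\|_2)$. The squared moduli alone have the same cutoff provided that $P$ stays away from the flat matrix in relative Hilbert-Schmidt distance, and the profile is Gaussian if the stable rank of $P$ diverges. In particular, the full unistochastic matrix started from the identity mixes at time $\frac32\log N$, with a Gaussian profile.
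\end{abstract}

\maketitle

\section{Introduction}

Measuring a random pure state of $\C^N$ in a fixed basis produces a random probability vector, made of the squared moduli of its coordinates. For a Haar distributed state, this vector follows the uniform law $\sigma_\infty$ on the simplex, which is the usual benchmark for the output of a random quantum evolution. When the same evolution is applied to $k$ orthogonal states, one obtains an $N\times k$ matrix of transition probabilities. For $k=N$ and a Haar distributed evolution, this is the random unistochastic matrix of \cite{ZKSS}.

In \cite{NP}, Nechita and Pellegrini let a fixed state $\psi$ evolve under a unitary Brownian motion, and they considered the law $\sigma_t^\psi$ of the associated probability vector at time $t$. Their main result \cite[Theorem 4.1]{NP} states that its Laplace transform $\phi(\lambda;t)$ satisfies
\begin{equation}\label{eq:NP}
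\partial_t\phi=\frac1N\sum_j\lambda_j\,\phi+\sum_j\Big(\frac{\lambda_j^2}{N}-\lambda_j\Big)\partial_j\phi-\frac1N\sum_{j,l}\lambda_j\lambda_l\,\partial_j\partial_l\phi .
\end{equation}
Demni \cite{Dem} turned this equation into a heat equation on the simplex and expanded marginal densities in Jacobi polynomials. The diffusion involved is the neutral Wright-Fisher process, for which exact series are classical \cite{Tav,EG}. It has reappeared more recently, together with matrix versions, in the study of flag manifolds \cite{BDKW,Kui}. Sharp two-sided bounds on its transition density are also known \cite{NSS,Han}, with constants which depend on the dimension.

In large dimension, a natural question is when, and how, equilibrium is reached. Brownian motions on the classical compact simple groups and symmetric spaces have a cutoff in total variation \cite{SC,Mel}; see \cite{CP} for profiles in separation. In our normalization, the cutoff time is $2\log N$ for the special unitary group and $\log N$ for the projective space. The latter result covers $\sigma_t^\psi$ when $\psi$ is a basis vector. Curvature criteria \cite{Sal} give the existence of a cutoff for many other diffusions, but neither its location nor its shape. Cutoff from an extreme point of the simplex has also been proved for the Moran model with a fixed number of types \cite{Cor} and for the squared coordinates of Kac's walk \cite{JM}.

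We strengthen the theorem of \cite{NP} in two directions. First, for one column, we give a closed form approximation of the law described by \eqref{eq:NP}. Up to an error $C(1+t)e^{-t}$ in total variation, with $C$ universal, it is the law obtained from a normalized Gaussian vector (Theorem \ref{thm:gauss}). From this we find the cutoff time for \emph{every} initial state, which ranges from $\frac14\log N$ to $\log N$, and we classify the limit profiles (Theorem \ref{thm:one}).

Second, we pass from one column to any number $k\leq N$ of columns. Extending \eqref{eq:NP} is easy (Proposition \ref{prop:pde}), but the new equation involves the phases, and the Wright-Fisher formulas no longer apply. Our main result is Theorem \ref{thm:main}. Let $P$ be the $N\times k$ matrix of initial squared moduli. For all $k\geq2$ and all initial conditions, the columns modulo row and column phases have a cutoff at $\log(N\|P\|_2)$. The squared moduli have the same cutoff provided that $\frac Nk\sum_{j,a}(P_{ja}-1/N)^2$ stays away from $0$, and the profile is Gaussian if $\|P\|_\op=o(\|P\|_2)$. This includes the joint law of all the $N^2$ squared moduli of the process started at the identity. We do not locate the cutoff of the moduli alone when $k\geq2$ and $P$ is asymptotically flat. To our knowledge, the three theorems are new, apart from the case of a basis vector mentioned above.

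Section \ref{sec:ubm} collects the facts we need about the unitary Brownian motion, and Section \ref{sec:frames} introduces the ensembles with $k$ columns and their Laplace transform. The Gaussian approximation is proved in Section \ref{sec:gauss} and applied in Section \ref{sec:one}. Section \ref{sec:many} deals with several columns and is independent of the two preceding ones.
\bigskip

We fix some notation. Throughout, $N\geq2$, and $C,c$ are positive universal constants whose values may change. We write $\|\cdot\|_2$ and $\|\cdot\|_\op$ for the Hilbert-Schmidt and operator norms, $\circ$ for the entrywise product, and $\mathbf 1$ for a vector of ones. Lipschitz constants refer to $\|\cdot\|_2$. The total variation distance $\dtv\in[0,1]$ is applied to laws or to random variables. The variables $g,g_1,g_2,\ldots$ are independent standard complex Gaussians, with $\E|g|^2=1$. Gamma variables have scale $1$, and $I_0(2x)=\sum_n x^{2n}/n!^2\leq e^{x^2}$ is the modified Bessel function. Recall that $\dtv(\mathcal N(\sqrt v,1),\mathcal N(0,1))=\erf(\sqrt{v/8})$.

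In asymptotic statements, $N\to\infty$, possibly along a subsequence. The number of columns, the initial condition and the time $t\geq0$ may depend on $N$ in an arbitrary way. A distance $d(t)$ has a \emph{cutoff at $\tau$} if $d(t)\to1$ whenever $t-\tau\to-\infty$ and $d(t)\to0$ whenever $t-\tau\to+\infty$. A bounded window is thus part of the definition.

\section{Unitary Brownian Motion}\label{sec:ubm}

\subsection{Definition and concentration}

Let $(H_t)$ be the Hermitian Brownian motion such that $\Tr(AH_t)$ has variance $t\Tr(A^2)/N$ for each Hermitian $A$. The unitary Brownian motion (UBM) started at $V\in\U_N$ solves
\[
dU_t=i(dH_t)U_t-\tfrac12U_t\,dt,\qquad U_0=V .
\]
We have $U_t=\tilde U_tV$, where $\tilde U_t$ starts at the identity and has a conjugation invariant law. The generator is $\frac12\Delta$ for the metric $N\Tr(A^*B)$. Hence the bracket of $f(U_t)$ has derivative $|\nabla f|^2(U_t)$, and $|\nabla f|^2\leq L^2/N$ if $f$ is $L$-Lipschitz. We denote by $U_\infty$ a Haar unitary matrix.

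Up to a scalar phase, $\tilde U_t$ is a Brownian motion on the special unitary group, whose Ricci curvature is $1/2$ in this metric. The local Poincar\'e inequality \cite[Section 4.7]{BGL} then gives, for real Lipschitz functions $f$ which are invariant under scalar phases,
\begin{equation}\label{eq:poincare}
\Var f(U_t)\leq2\,\E|\nabla f|^2(U_t),\qquad 0\leq t\leq\infty .
\end{equation}
Moreover, for every real $1$-Lipschitz function $f$, we have \cite{MM}
\begin{equation}\label{eq:conc}
\mathbb P\big[|f(U_\infty)-\E f(U_\infty)|\geq r\big]\leq2e^{-cNr^2}.
\end{equation}

\subsection{Formulas for quadratic observables}

Let $u_1,\ldots,u_N$ be the columns of $U_t$. By the It\^o formula,
\begin{equation}\label{eq:ito}
d(u_au_b^*)=i[dH_t,u_au_b^*]+\Big(\frac{\delta_{ab}}N I-u_au_b^*\Big)dt ,
\end{equation}
and therefore
\begin{equation}\label{eq:second}
\E\big[U_t^{ja}\ol{U_t^{jb}}\big]=e^{-t}V^{ja}\ol{V^{jb}}+(1-e^{-t})\frac{\delta_{ab}}N .
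\end{equation}
Given Hermitian matrices $A_1,\ldots,A_k$, put $\rho_a=u_au_a^*$, $B=\sum_{a\leq k}A_a\rho_a$ and $S=\Tr B$. From \eqref{eq:ito} and $\rho_a\rho_b=\delta_{ab}\rho_a$, we get
\begin{align}
dS&=i\Tr\big[(B^*-B)\,dH_t\big]+\Big(\frac1N\sum_a\Tr A_a-S\Big)dt,\label{eq:dS}\\
|\nabla S|^2&=\frac1N\|B-B^*\|_2^2=\frac2N\Big(\sum_a\Tr(A_a^2\rho_a)-\re\Tr B^2\Big)\leq\frac4N\sum_a\Tr(A_a^2\rho_a).\label{eq:gradS}
\end{align}

\section{Random Frames and their Laplace Transform}\label{sec:frames}

Fix $1\leq k\leq N$. The first $k$ columns of $U_t$ are orthogonal random pure states driven by the same noise. Let $T\subset\U_N$ be the group of diagonal matrices and let $K=(\U_1)^k\times\U_{N-k}$. The double coset $TU_tK$ records these $k$ columns up to the multiplication of each row and each column by a phase.

\begin{defn}
We denote by $\sigma_t^{V,k}$ the law of the matrix $(|U_t^{ja}|^2)_{j\leq N,\,a\leq k}$, and by $\sigma_\infty^k$ its analogue for $U_\infty$. We put
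\[
d(t)=\dtv(\sigma_t^{V,k},\sigma_\infty^k),\qquad \bar d(t)=\dtv(TU_tK,\,TU_\infty K).
\]
To the initial condition we attach the $N\times k$ matrices $P_{ja}=|V^{ja}|^2$ and $Q_{ja}=P_{ja}-1/N$.
\end{defn}

Clearly $d\leq\bar d$. For $k=1$ the two distances agree, and $\sigma_t^{V,1}=\sigma_t^\psi$ with $\psi=Ve_1$. Since the columns of $P$ sum to one,
\begin{equation}\label{eq:PQ}
\|P\|_2^2=\|Q\|_2^2+\frac kN,\qquad \|P\|_\op\geq\max\Big(\|Q\|_\op,\sqrt{k/N}\Big).
\end{equation}

For Hermitian $A_1,\ldots,A_k$, let $\Phi(A_1,\ldots,A_k;t)=\E e^{S(U_t)}$. Its restriction to diagonal matrices is the Laplace transform of $\sigma_t^{V,k}$. Let $D_a$ be the gradient with respect to $A_a$, that is, the matrix of first order operators such that $D_ae^{\Tr(A_a\rho)}=\rho\,e^{\Tr(A_a\rho)}$. The argument of \cite{NP} carries over directly.

\begin{prop}\label{prop:pde}
With all derivatives acting on $\Phi$ only, we have
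\[
\partial_t\Phi=\frac1N\sum_a(\Tr A_a)\Phi+\sum_a\Tr\Big[\Big(\frac{A_a^2}N-A_a\Big)D_a\Big]\Phi-\frac1N\re\sum_{a,b}\Tr[A_aD_aA_bD_b]\Phi .
\]
\end{prop}

\begin{proof}
By \eqref{eq:dS}, $\partial_t\Phi=\E\big[e^S\big(\frac1N\sum_a\Tr A_a-S+\frac12|\nabla S|^2\big)\big]$. Insert \eqref{eq:gradS}, and note that each factor $\rho_a$ under the expectation is produced by $D_a$.
\end{proof}

For $k=1$ we have $\Tr B^2=S^2$, and a diagonal $A_1$ gives back \eqref{eq:NP}. For $k\geq2$, the last term contains off-diagonal derivatives even when all the $A_a$ are diagonal. They correspond to the products $U^{ja}U^{lb}\ol{U^{jb}}\,\ol{U^{la}}$, which are functions of the double coset. This is why we consider $\bar d$ along with $d$.

\section{Gaussian approximation of $\sigma_t^\psi$}\label{sec:gauss}

In this section and the next one, $k=1$, $p_j=|\psi_j|^2$ and $X_t=(|U_t^{j1}|^2)_j$. By \eqref{eq:dS} and \eqref{eq:gradS}, $X_t$ is the Wright-Fisher diffusion with generator
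\[
\frac1N\sum_{j,l}x_j(\delta_{jl}-x_l)\partial_j\partial_l+\sum_j\Big(\frac1N-x_j\Big)\partial_j .
\]
Its law has the following classical description \cite{Tav,EG}. Let $(M_t)$ be the pure death process which jumps from $n$ to $n-1$ at rate $\Lambda_n=n(n+N-1)/N$, started from infinity. Given $M_t$, draw $(M^1,\ldots,M^N)$ from the multinomial law with parameters $M_t$ and $p$. Then draw a Dirichlet vector with parameters $(1+M^1,\ldots,1+M^N)$. For $t>0$, the result has law $\sigma_t^\psi$.

We first show that $M_t$ is almost Poisson, uniformly in $N$.

\begin{lem}\label{lem:poisson}
For $t\geq1$ and $m=N/(e^t-1)$, we have $\dtv(M_t,\Poi(m))\leq Cte^{-t}$.
\end{lem}

\begin{proof}
Start the process from a finite value $n\geq1$. Liggett and Vandenberg-Rodes \cite[Theorem 1.1 and Proposition 3.7]{LV} proved that a death chain whose rate in state $i$ has the form $d_1i+d_2i^2$ preserves the class of laws of sums of independent Bernoulli and Poisson variables. Being bounded, $M_t$ is therefore distributed as a sum of independent Bernoulli variables, with parameters $q_i(t)$.

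Put $a_r=\sum_iq_i^r$. The first factorial moments of $M_t$ are
\[
F_1=a_1,\qquad F_2=a_1^2-a_2,\qquad F_3=a_1^3-3a_1a_2+2a_3,
\]
and the forward equation reads $F_r'=-\Lambda_rF_r-\frac rNF_{r+1}$. It follows that
\begin{align*}
a_1'&=-a_1-\frac{a_1^2-a_2}N\leq-a_1,\\
a_2'&=\frac2Na_1^2-\Big(2+\frac2N\Big)a_2-\frac4N(a_1a_2-a_3)\leq\frac2Na_1^2-2a_2 .
\end{align*}
Let $m_n$ solve $m_n'=-m_n-m_n^2/N$ with $m_n(0)=n$. It increases to $m$ as $n\to\infty$. The difference $\delta=a_1-m_n$ satisfies
\[
\delta'=-\Big(1+\frac{a_1+m_n}N\Big)\delta+\frac{a_2}N,\qquad\delta(0)=0 .
\]
Since $0\leq a_2\leq a_1$, we have $0\leq\delta\leq1$ at all times. In particular $a_2(1)\leq a_1(1)\leq2N$. Integrating the three differential relations from time $1$, we obtain successively
\[
a_1\leq CNe^{-t},\qquad a_2\leq CNte^{-2t},\qquad\delta\leq Ce^{-t}\qquad(t\geq1).
\]
The Barbour-Hall inequality \cite{BH} states that $\dtv(M_t,\Poi(a_1))\leq a_2/a_1$. Hence $\dtv(M_t,\Poi(m_n))\leq a_2/m_n+\delta$. We conclude by letting $n\to\infty$ and using $m\geq Ne^{-t}$.
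\end{proof}

\begin{thm}\label{thm:gauss}
Let $Z_t$ be the vector with independent coordinates
\[
Z_t^j=\big|e^{-t/2}\sqrt N\,\psi_j+\sqrt{1-e^{-t}}\,g_j\big|^2,
\]
and let $G$ be a Gamma variable of shape $N$, independent of $X_t$. For all $N$, all unit vectors $\psi$ and all $t\geq0$,
\begin{equation}\label{eq:gauss}
\dtv\Big(X_t,\frac{Z_t}{\sum_jZ_t^j}\Big)\leq C(1+t)e^{-t},\qquad\dtv(GX_t,Z_t)\leq Ce^{-t/2}.
\end{equation}
In particular, whenever $\re\lambda_j\leq0$ for all $j$, the Laplace transform in \eqref{eq:NP} satisfies
\[
\bigg|\E\phi(G\lambda;t)-\prod_{j=1}^N\frac1{1-(1-e^{-t})\lambda_j}\exp\Big(\frac{Ne^{-t}p_j\lambda_j}{1-(1-e^{-t})\lambda_j}\Big)\bigg|\leq Ce^{-t/2}.
\]
\end{thm}

\begin{proof}
We may assume $t\geq1$. In the description of $\sigma_t^\psi$, replace $M_t$ by $M\sim\Poi(m)$. The $M^j$ become independent, with laws $\Poi(mp_j)$. Given them, let $Y_j$ be independent Gamma variables of shapes $1+M^j$, and put $\Sigma=\sum_jY_j$, so that $Y/\Sigma$ is the required Dirichlet vector. By the Poisson mixture formula for noncentral chi-square laws, $Y_j$ is distributed as $|\sqrt m\,\psi_j+g_j|^2$. Thus $Y$ has the law of $(1+m/N)Z_t$, and the first bound follows from Lemma \ref{lem:poisson}.

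Given $(M^j)$, the variable $\Sigma$ is Gamma of shape $N+M$ and independent of $Y/\Sigma$. The relative entropy of the law of $(1+m/N)G$ with respect to this conditional law is
\[
\mathcal H=\log\frac{\Gamma(N+M)}{\Gamma(N)}-M\,\E\log G-(N+M)\log\Big(1+\frac mN\Big)+m .
\]
The first term is at most $\int_N^{N+M}\log x\,dx$, and $\E\log G\geq\log N-1/N$. Therefore
\[
\mathcal H\leq(N+M)\log\frac{N+M}{N+m}-(M-m)+\frac MN\leq\frac{(M-m)^2}{N+m}+\frac MN ,
\]
so that $\E\mathcal H\leq2m/N$. Take $G$ independent of $Y$. By the Pinsker and Jensen inequalities, $Y$ is at distance at most $\sqrt{m/N}\leq Ce^{-t/2}$ from $(1+m/N)GY/\Sigma$. Together with the first bound, this gives the second one. The last claim follows by integrating $\exp(\sum_j\lambda_jz_j)$, which has modulus at most $1$ on $\R_+^N$.
\end{proof}

\section{Convergence of the measure $\sigma_t^\psi$}\label{sec:one}

For $b\geq0$, let $\mathcal R_b$ be the law of $|\sqrt b+g|^2$. Its density with respect to the exponential law $\mathcal R_0$ is $r_b(z)=e^{-b}I_0(2\sqrt{bz})$, and $\int r_b^2\,d\mathcal R_0=I_0(2b)$. For $v\geq0$ and a nonnegative sequence $\mathbf b=(b_j)\in\ell^2$, put
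\[
\mathcal D(v;\mathbf b)=\dtv\Big(\mathcal N(\sqrt v,1)\otimes\bigotimes_{j\geq1}\mathcal R_{b_j},\ \mathcal N(0,1)\otimes\bigotimes_{j\geq1}\mathcal R_0\Big).
\]
Given $\psi$, let $\tau_\psi$ be the real solution of
\[
e^{-2\tau_\psi}\sum_j(Np_j-1)^2+\frac N4e^{-4\tau_\psi}=1,
\]
so that $\tau_\psi=\max\big(\log(N\|Q\|_2),\frac14\log N\big)+O(1)$. Order the coordinates so that $|Np_j-1|$ is nonincreasing, and set
\[
\alpha_N=\frac N4e^{-4\tau_\psi},\qquad b_{N,j}=e^{-\tau_\psi}|Np_j-1| .
\]
As $\alpha_N+\sum_jb_{N,j}^2=1$, every sequence of states has a subsequence along which all these numbers converge.

\begin{thm}\label{thm:one}
For every sequence of initial states, $d(t)=\dtv(\sigma_t^\psi,\sigma_\infty)$ has a cutoff at $\tau_\psi$. If $\alpha_N\to\alpha$ and $b_{N,j}\to b_j$ for each $j$, then for all $s\in\R$,
\begin{equation}\label{eq:profile}
d(\tau_\psi+s)\longrightarrow\mathcal D\Big(\alpha e^{-4s}+\Big(1-\alpha-\sum_jb_j^2\Big)e^{-2s};\ e^{-s}\mathbf b\Big).
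\end{equation}
All parameters $\alpha\geq0$ and $b_1\geq b_2\geq\cdots\geq0$ with $\alpha+\sum_jb_j^2\leq1$ occur.
\end{thm}

\begin{proof}
We begin with \eqref{eq:profile}, and we call $v$ the first argument of $\mathcal D$ there. Put $t=\tau_\psi+s$, $\eps=e^{-t}=O(N^{-1/4})$, $x_j=Np_j$ and $y_j=\eps(x_j-1)$.

The map $(G,X)\mapsto GX$ is injective, and $GX_\infty$ is a vector of independent exponential variables $E_j$. By \eqref{eq:gauss},
\begin{equation}\label{eq:product}
d(t)=\frac12\E\Big|\prod_{j=1}^N\ell_j(E_j)-1\Big|+o(1),
\end{equation}
where $\ell_j$ is the density of $Z_t^j$ with respect to $\mathcal R_0$. The Hille-Hardy formula expands it in the Laguerre polynomials, which are orthonormal for $\mathcal R_0$:
\[
\ell_j(z)=\frac1{1-\eps}\,e^{-\frac{\eps(x_j+z)}{1-\eps}}I_0\Big(\frac{2\sqrt{\eps x_jz}}{1-\eps}\Big)=\sum_{n\geq0}\eps^nL_n(x_j)L_n(z).
\]
For fixed $j$ we have $\eps x_j\to e^{-s}b_j$, so $\ell_j\to r_{e^{-s}b_j}$ in $L^1(\mathcal R_0)$ by Scheff\'e's lemma. Choose $J\to\infty$ so slowly that $J=o(N)$ and
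\begin{equation}\label{eq:head}
\sum_{j\leq J}\Big(\|\ell_j-r_{e^{-s}b_j}\|_{L^1}+|y_j^2-e^{-2s}b_j^2|\Big)\to0 .
\end{equation}
Then $\sum_{j>J}(y_j^2+\eps^4/4)\to v$, and $\eta=2\eps+\max_{j>J}|y_j|\leq2\eps+e^{-s}J^{-1/2}$ tends to $0$.

For $j>J$, write $\ell_j(E_j)=1+\xi_j+\zeta_j$, with $\xi_j=-y_jL_1(E_j)-\frac12\eps^2L_2(E_j)$. Both $\xi_j$ and $\zeta_j$ are centered. From
\[
\eps L_1(x_j)=-y_j,\qquad\eps^2L_2(x_j)=-\frac{\eps^2}2-\eps y_j+\frac{y_j^2}2,\qquad\eps^n|L_n(x_j)|\leq\eps^n(1+x_j)^n\leq(2\eps+|y_j|)^n,
\]
we get $\E\zeta_j^2\leq C(\eta^2y_j^2+\eps^6)$ for large $N$. Hence, summing over $j>J$,
\[
\sum\E\zeta_j^2\to0,\qquad\sum\E\xi_j^2\to v,\qquad\sum\E\xi_j^4\to0 .
\]
By Lyapunov's theorem, $\sum(\xi_j+\zeta_j)$ converges in law to $\sqrt v\,\chi$, where $\chi\sim\mathcal N(0,1)$. Moreover, $\sum(\xi_j+\zeta_j)^2\to v$ and $\max|\xi_j+\zeta_j|\to0$ in probability. Expanding the logarithm, we find that $\prod_{j>J}\ell_j(E_j)$ converges in law to $e^{\sqrt v\chi-v/2}$.

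These variables are nonnegative with mean one, so the convergence holds in $L^1$ in a Skorokhod coupling, which we take independent of $(E_j)_{j\leq J}$. By \eqref{eq:product} and \eqref{eq:head},
\[
d(t)=\mathcal D\big(v;(e^{-s}b_1,\ldots,e^{-s}b_J,0,\ldots)\big)+o(1).
\]
The distance between two infinite products is the limit of the distances between their finite marginals, and \eqref{eq:profile} follows.

As $s\to-\infty$, either $v\to\infty$ or $e^{-s}b_1\to\infty$, so the limit in \eqref{eq:profile} tends to $1$. As $s\to+\infty$ it tends to $0$, because $4\mathcal D(v;\mathbf b)^2\leq e^v\prod_jI_0(2b_j)-1$ by the Cauchy-Schwarz inequality. Since $X_t$ is Markov, $d$ is nonincreasing, and the cutoff follows by extracting subsequences.

Finally, let $\alpha$ and $\mathbf b$ be given, and put $\gamma=1-\alpha-\sum_jb_j^2$. Take $\eps=(4\alpha/N)^{1/4}$ if $\alpha>0$, and $\eps=N^{-1/3}$ otherwise. Consider the vector of $\R^N$ whose first $\lfloor\log N\rfloor$ coordinates are $b_1,b_2,\ldots$ and whose other coordinates are alternately $\pm\sqrt{\gamma/N}$. Subtract its mean, which is $O(\log N/N)$, and call the result $y$. For large $N$, $p_j=(1+y_j/\eps)/N$ is a probability vector. It satisfies $e^{-\tau_\psi}\sim\eps$ and has the prescribed limits.
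\end{proof}

\begin{rem}\label{rem:flat}
For $\psi=e_1$, we get $d(\log N+s)\to\dtv(\mathcal R_{e^{-s}},\mathcal R_0)$. For a flat state, $p_j=1/N$, equilibrium is reached four times earlier:
\[
d\big(\tfrac14\log N+s\big)\to\erf\big(e^{-2s}/\sqrt{32}\big).
\]
\end{rem}

\section{Convergence of the measure $\sigma_t^{V,k}$}\label{sec:many}

We return to an arbitrary $k$. Let $D$ and $D'$ be Haar distributed in $T$ and $K$, independent of each other and of the UBM. For $t>0$, let $h_t$ be the density of $DU_tD'$ with respect to the Haar measure. Then $\bar d(t)=\frac12\|h_t-1\|_{L^1}$, and $\E f(U_t)=\E[(fh_t)(U_\infty)]$ for every function $f$ of the double coset.

As in \cite{DS,Mel}, upper bounds will come from the Plancherel formula. Let $\pi_\lambda$ be the irreducible representation of $\U_N$ with highest weight $\lambda_1\geq\cdots\geq\lambda_N$, and let $d_\lambda$ be its dimension. Then $\E\pi_\lambda(\tilde U_t)=e^{-tc_\lambda/2}I$, with the Casimir eigenvalue
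\[
c_\lambda=\frac1N\sum_i\lambda_i(\lambda_i+N+1-2i).
\]
In any representation, we denote by $\Pi_T$ and $\Pi_K$ the orthogonal projections on the vectors fixed by $T$ and by $K$. Since $DU_tD'$ has the law of $\tilde U_tDVD'$,
\begin{equation}\label{eq:plancherel}
\|h_t\|_{L^2}^2=\sum_\lambda d_\lambda e^{-tc_\lambda}w_\lambda,\qquad w_\lambda=\|\Pi_T\pi_\lambda(V)\Pi_K\|_2^2 .
\end{equation}
The main task is to control the dependence of $w_\lambda$ on $V$.

\subsection{Traceless tensors}

For partitions $\mu,\nu$ with at most $N$ rows in total, we write $[\mu,\nu]$ for the weight $(\mu_1,\mu_2,\ldots,0,\ldots,0,\ldots,-\nu_2,-\nu_1)$. We denote by $f_\mu$ the number of standard tableaux of shape $\mu$ and by $s_\mu$ the Schur polynomial.

Matrices act on $(\C^N)^{\otimes n}\otimes(\ol{\C^N})^{\otimes n}$ by $\pi(A)=A^{\otimes n}\otimes\ol A^{\otimes n}$. A tensor is \emph{traceless} if it is annihilated by every contraction of a factor $\C^N$ with a factor $\ol{\C^N}$. For $2n\leq N$, the space of traceless tensors is the direct sum of the representations $\pi_{[\mu,\nu]}$, for $\mu,\nu\vdash n$, with multiplicities $f_\mu f_\nu$; see \cite{Koi}.

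\begin{lem}\label{lem:tensor}
Let $2n\leq N$. Assume that either $k=N$, in which case put $\beta=1$, or $k+n<N$, in which case put $\beta=N/(N-k-n)$. If $\omega_j$ and $\omega'_a$ are independent uniform phases, then
\[
\sum_{\mu,\nu\vdash n}f_\mu f_\nu\,w_{[\mu,\nu]}\leq\beta^n\,\E\Big|\sum_{j,a}\omega_jP_{ja}\omega_a'\Big|^{2n}.
\]
\end{lem}

\begin{proof}
Let $E$ be the projection of $\C^N$ on the first $k$ coordinates. We first show that
\begin{equation}\label{eq:claim}
\|\xi\|^2\leq\beta^n\|\pi(E)\xi\|^2\quad\text{for every traceless tensor $\xi$ fixed by $K$.}
\end{equation}
This is trivial if $k=N$, so let $k+n<N$. Let $\xi_r$ be obtained from $\xi$ by applying $E$ to the first $r$ factors $\C^N$. Each $\xi_r$ is fixed by $\U_{N-k}$. We have $\xi_0=\xi$, and invariance under the center of $\U_{N-k}$ forces $\xi_n=\pi(E)\xi$.

Fix $1\leq r\leq n$ and put $\zeta=\xi_{r-1}-\xi_r$. Its $r$-th factor is supported on the indices larger than $k$, so $\zeta\perp\xi_r$. Let $C_l$ be the contraction of the $r$-th factor $\C^N$ with the $l$-th factor $\ol{\C^N}$. As $\xi$ is traceless, $C_l\xi_{r-1}=0$, that is, $C_l\zeta=-C_l\xi_r$.

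Denote by $e_{ab}^{(i)}$ and $\bar e_{ab}^{(l)}$ the matrix units acting on the $i$-th factor $\C^N$ and on the $l$-th factor $\ol{\C^N}$. The invariance of $\zeta$ gives
\[
\Big(\sum_{i=1}^ne_{ab}^{(i)}-\sum_{l=1}^n\bar e_{ba}^{(l)}\Big)\zeta=0\qquad(a,b>k).
\]
Apply $e_{ba}^{(r)}$, sum over $a,b>k$, and take the scalar product with $\zeta$. The term $i=r$ equals $(N-k)\|\zeta\|^2$. Each term $i\neq r$ comes from a compressed flip, and has modulus at most $\|\zeta\|^2$. The term $l$ equals $-\|C_l\zeta\|^2$. Thus
\[
(N-k-n+1)\|\zeta\|^2\leq\sum_l\|C_l\zeta\|^2=\sum_l\|C_l'\xi_r\|^2,\qquad\text{where }C_l'=C_lE^{(r)}.
\]
Now $C_l'(C_l')^*=kI$. For $l\neq l'$, the operator $C_l'(C_{l'}')^*$ projects one factor and relabels the factors, so its norm is at most $1$. The block matrix $(C_l'(C_{l'}')^*)_{l,l'}$ therefore has norm at most $k+n-1$, and the last sum is at most $(k+n-1)\|\xi_r\|^2$. We obtain
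\[
\|\xi_{r-1}\|^2=\|\xi_r\|^2+\|\zeta\|^2\leq\frac N{N-k-n+1}\|\xi_r\|^2,
\]
and \eqref{eq:claim} follows by iteration.

Let $\Pi_0$ be the projection on the traceless tensors and let $R=\pi(V)^*\Pi_T\pi(V)$. The projection $\Pi_0$ commutes with $R$ and $\Pi_K$, and $\pi(E)$ commutes with $\Pi_K$. Hence \eqref{eq:claim} means that $\Pi_0\Pi_K\leq\beta^n\Pi_0\pi(E)\Pi_K\Pi_0$. Since $\Pi_0R\Pi_0\leq R$, the sum in the statement is
\[
\Tr(R\Pi_0\Pi_K)\leq\beta^n\Tr\big(R\,\pi(E)\Pi_K\big)=\beta^n\,\E\big|\Tr(V^*DVED')\big|^{2n}.
\]
It remains to note that $\Tr(V^*DVED')=\sum_{j}\sum_{a\leq k}D_{jj}P_{ja}D'_{aa}$.
\end{proof}

\subsection{The second moment of the density}

From now on, $\kappa=Ne^{-t}$.

\begin{prop}\label{prop:L2}
If $\kappa\|P\|_\op\to0$ and $\kappa^2\|P\|_2^2\to v<\infty$, then $\limsup\|h_t\|_{L^2}^2\leq e^v$.
\end{prop}

\begin{proof}
\emph{Step 1: reduction.} By \eqref{eq:PQ}, $\kappa^2k/N\to0$. Passing to subsequences, we may assume that $k=o(N)$ or that $\kappa\to0$.

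In the second case, we reduce to $k=N$. Multiplying $V$ on the right by an element of $\U_{N-k}$ changes neither $P$ nor $h_t$. If $k<N$ and this element is Haar distributed, the new matrix satisfies
\[
\E\sum_j\sum_{a>k}|V^{ja}|^4=\frac2{N-k+1}\sum_j\Big(1-\sum_{a\leq k}P_{ja}\Big)^2\leq2 .
\]
We may thus assume that $\sum_j\sum_{a>k}|V^{ja}|^4\leq2$. As $\kappa\to0$, replacing $k$ by $N$ preserves the hypotheses. It enlarges $\Pi_K$, and so it can only increase \eqref{eq:plancherel}.

We assume henceforth that $k=N$ or $k=o(N)$. In both cases $ke^{-t}\leq\kappa\sqrt{k/N}\to0$, so that
\begin{equation}\label{eq:small}
t\to\infty,\qquad Nke^{-t}=o(N).
\end{equation}

\emph{Step 2: a bound on each term.} Suppose that $w_\lambda\neq0$. Then the center acts trivially, so $\sum_i\lambda_i=0$. Write $\lambda-\lambda_{\lceil N/2\rceil}\mathbf 1=[\mu,\nu]$. The partitions $\mu$ and $\nu$ have at most $N/2$ rows, and they determine $\lambda$ because
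\begin{equation}\label{eq:median}
|\mu|-|\nu|=-N\lambda_{\lceil N/2\rceil}.
\end{equation}
As $\pi_{[\mu,\nu]}$ occurs in $\pi_\mu\otimes\ol{\pi_\nu}$, we have $d_\lambda\leq s_\mu(1^N)s_\nu(1^N)$. We also have
\[
w_\lambda\leq\operatorname{rank}\Pi_K\leq s_\mu(1^k)s_\nu(1^k).
\]
For $k=N$ this follows from the bound on $d_\lambda$. For $k=o(N)$ we use the branching rule: the dimension of the space fixed by $\U_{N-k}$ is the number of interlacing chains of weights going from $\lambda$ to $0$ in $k$ steps. Such a chain exists only if $\lambda$ has at most $k$ positive and $k$ negative entries, and then $\lambda=[\mu,\nu]$. The positive and negative parts of the chain encode semistandard tableaux of shapes $\mu$ and $\nu$ with entries at most $k$, which proves the bound.

Finally, $c_\lambda\geq\frac1N\sum_i\lambda_i(N+1-2i)$. The right-hand side is unchanged by adding a constant to $\lambda$, and it equals the sum of $y(1-y/N)$ over the heights $y$ of all the columns of $\mu$ and $\nu$. Altogether,
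\[
d_\lambda e^{-tc_\lambda}w_\lambda\leq W(\mu)W(\nu),\qquad W(\mu)=s_\mu(1^N)s_\mu(1^k)\prod_{\text{columns of }\mu}e^{-ty(1-y/N)}.
\]

\emph{Step 3: large or tall diagrams.} Fix $0<\delta<1/4$. Call a column \emph{tall} if its height exceeds $\delta N/t$. Call $\mu$ \emph{good} if it has no tall column and $|\mu|\leq\delta N$. Let $\mu^0$ be $\mu$ with its tall columns removed. By Pieri's rule, adding a column of height $y$ multiplies each of $s_\mu(1^N)$ and $s_\mu(1^k)$ by at most $\binom Ny$. Since all heights are at most $N/2$,
\[
W(\mu)\leq s_{\mu^0}(1^N)s_{\mu^0}(1^k)z^{|\mu^0|}\prod_{\text{tall columns}}\binom Ny^2e^{-ty/2},\qquad z=e^{\delta-t}.
\]
For a tall column and large $t$, we have $\binom Ny^2\leq(et/\delta)^{2y}\leq e^{ty/4}$. Consequently,
\[
\theta=\sum_{y>\delta N/t}\binom Ny^2e^{-ty/2}\leq2e^{-\delta N/4},
\]
and the nonempty families of tall columns have total weight at most $\theta/(1-\theta)$. On the other hand, the Cauchy identity and \eqref{eq:small} give
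\[
\sum_{\mu^0}s_{\mu^0}(1^N)s_{\mu^0}(1^k)(ez)^{|\mu^0|}=(1-ez)^{-Nk}=e^{o(N)}.
\]
It follows that the sum of $W(\mu)$ over all $\mu$ with at most $N/2$ rows is at most $e^{o(N)}$, and that the sum over those which are not good is at most $(\theta+e^{-\delta N})e^{o(N)}$. So the terms of \eqref{eq:plancherel} in which $\mu$ or $\nu$ is not good add up to $o(1)$.

\emph{Step 4: good diagrams.} If $\mu$ and $\nu$ are good, \eqref{eq:median} shows that $\lambda=[\mu,\nu]$ and $|\mu|=|\nu|=n\leq\delta N$. Let $\ct(\mu)$ be the sum of the contents $j-i$ of the boxes $(i,j)$ of $\mu$. The definition of $c_\lambda$ and the hook-content formula give
\[
c_\lambda=2n+\frac2N\big(\ct(\mu)+\ct(\nu)\big),\qquad s_\mu(1^N)=\frac{f_\mu}{n!}\prod_{(i,j)\in\mu}(N+j-i)\leq\frac{f_\mu N^n}{n!}e^{\ct(\mu)/N}.
\]
In the absence of tall columns, $\ct(\mu)$ and $\ct(\nu)$ are at least $-n\delta N/(2t)$. For $t\geq1/2$, we deduce that
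\[
d_\lambda e^{-tc_\lambda}\leq\frac{f_\mu f_\nu}{n!^2}(e^\delta\kappa)^{2n}.
\]
For large $N$, Lemma \ref{lem:tensor} applies to all $n\leq\delta N$, with $\beta\leq1/(1-2\delta)$. Put $\tilde\kappa=e^\delta\kappa/\sqrt{1-2\delta}$. The good pairs contribute at most
\[
\sum_{n\geq0}\frac{\tilde\kappa^{2n}}{n!^2}\E|\omega^\top P\omega'|^{2n}=\E\exp\big(2\tilde\kappa\re(\omega^\top P\omega')\big).
\]
For $x\in\C$, we have $\E e^{2\re(x\omega_1)}=I_0(2|x|)\leq\E e^{2\re(xg)}$. We can therefore replace $\omega$, and then $\omega'$, by standard complex Gaussian vectors. This gives the upper bound $\det(I-\tilde\kappa^2P^\top P)^{-1}$, which by hypothesis converges to $\exp(ve^{2\delta}/(1-2\delta))$. Letting $\delta\to0$ ends the proof.
\end{proof}

\subsection{Cutoff and profile}

We can now prove our main result. No relation between $k$ and $N$ is required other than $1\leq k\leq N$.

\begin{thm}\label{thm:main}
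Consider any sequence of numbers of columns $k$ and of initial conditions $V$, and put $\tau=\log(N\|P\|_2)$.
\begin{enumerate}
\item We have $d(t)\leq\bar d(t)\to0$ if $Ne^{-t}\|P\|_2\to0$, and $d(t)\to1$ if $Ne^{-t}\|Q\|_2\to\infty$. In particular, $d$ has a cutoff at $\tau$ provided that $\liminf\frac Nk\|Q\|_2^2>0$.
\item If $k\geq2$, then $\bar d$ has a cutoff at $\tau$, with no condition on $V$.
\item If $\|P\|_\op/\|P\|_2\to0$, then for all $s\in\R$,
\[
\lim d(\tau+s)=\lim\bar d(\tau+s)=\erf\big(e^{-s}/\sqrt8\big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
(1) The first claim follows from $4\bar d(t)^2\leq\|h_t\|_{L^2}^2-1$ and Proposition \ref{prop:L2} with $v=0$. For the second one, we follow the usual method of testing with an eigenfunction \cite{SC}. Let
\[
A=\frac{NQ}{\|Q\|_2},\qquad S(U)=\sum_{j,a}A_{ja}|U^{ja}|^2 .
\]
This is the observable of Section \ref{sec:ubm} for the traceless diagonal matrices $A_a=\operatorname{diag}(A_{ja})_j$. By \eqref{eq:second}, $\E|U_t^{ja}|^2=1/N+e^{-t}Q_{ja}$. Together with \eqref{eq:poincare} and \eqref{eq:gradS}, this gives
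\begin{equation}\label{eq:meanvar}
\E S(U_t)=\kappa\|Q\|_2,\qquad\Var S(U_t)\leq8(1+\kappa\|Q\|_\op),\qquad0\leq t\leq\infty .
\end{equation}
With $x=\kappa\|Q\|_2$, Chebyshev's inequality applied to the event $\{S>x/2\}$ yields $d(t)\geq1-32(2+x)/x^2$. The statement about the cutoff follows from \eqref{eq:PQ}.

\medskip
(2) We must show that $\bar d(t)\to1$ when $\kappa\|P\|_2\to\infty$. By (1) and extraction of subsequences, we may assume that $\kappa\|Q\|_2$ is bounded. Then \eqref{eq:PQ} gives
\[
x=\kappa\sqrt{k/N}\to\infty,\qquad\frac Nk\|Q\|_2^2\to0 .
\]
Choose phases $\Omega_{ja}$ such that $\Omega_{ja}V^{ja}=|V^{ja}|$. Let $Y(U)$ be the $N\times k$ matrix $(\Omega_{ja}U^{ja})$, and let $f(U)=\|Y(U)\|_\op$. This is a $1$-Lipschitz function of the double coset. By \eqref{eq:poincare}, its variance is at most $2/N$ at all times.

Consider first the Haar measure. For a unit vector $z\in\C^k$, the function $\|Yz\|$ is $1$-Lipschitz and has second moment $1$, so its mean is within $C/\sqrt N$ of $1$. Apply \eqref{eq:conc} to the points of a $\frac14$-net of the unit sphere, of cardinality at most $9^{2k}$. Since $k\leq N$, with probability at least $1/2$ we have $\big|\|Yz\|^2-1\big|\leq C\sqrt{k/N}$ on the net, and hence $\|Y^*Y-I\|_\op\leq2C\sqrt{k/N}$. In view of the variance bound,
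\[
\E f(U_\infty)\leq1+C\sqrt{k/N}.
\]

At time $t$, we test $Y$ on $\mathbf 1/\sqrt k$. Put $\delta_a=\sum_j(\sqrt{P_{ja}}-N^{-1/2})^2\leq N\sum_jQ_{ja}^2$, and note that $\sum_j\sqrt{P_{ja}P_{jb}}\geq1-\delta_a-\delta_b$. By \eqref{eq:second},
\[
\E f(U_t)^2\geq1+\frac{e^{-t}}k\sum_{a\neq b}\sum_j\sqrt{P_{ja}P_{jb}}\geq1+e^{-t}(k-1)\Big(1-\frac{2N}k\|Q\|_2^2\Big).
\]
As $k\geq2$, this is at least $1+\frac14ke^{-t}=1+\frac x4\sqrt{k/N}$ for large $N$. By the concavity of the square root and the variance bound,
\[
\E f(U_t)\geq1+\big(\sqrt{1+x/4}-1\big)\sqrt{k/N}-\sqrt{2/N}.
\]
Thus $\sqrt N\,(\E f(U_t)-\E f(U_\infty))\to\infty$, and Chebyshev's inequality gives $\bar d(t)\to1$.

\medskip
(3) Put $t=\tau+s$ and $v=e^{-2s}$, and let $A$ and $S$ be as in (1). By \eqref{eq:PQ},
\[
\kappa\|Q\|_2\to\sqrt v,\qquad\kappa\|Q\|_\op\to0,\qquad\|A\|_2=N,\qquad\|A\|_\op=o(N).
\]

We first show that $\gamma=|\nabla S|^2$ tends to $2$ in $L^2$ of the Haar measure. Under this measure, $\E[\Tr(A_a\rho_a)\Tr(A_b\rho_b)]$ equals $\Tr(A_a^2)/(N(N+1))$ if $a=b$, and $-\Tr(A_aA_b)/(N(N^2-1))$ otherwise. Since $\frac12\Delta S=-S$ by \eqref{eq:dS},
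\[
\E\gamma(U_\infty)=2\,\E S(U_\infty)^2=2\,\frac{\|A\|_2^2-\|A\mathbf 1\|^2/N}{N^2-1}\longrightarrow2 .
\]
Completing $A$ with zero columns, we have $B=(A\circ U)U^*$ in \eqref{eq:gradS}. By Schur's inequality $\|A\circ U\|_\op\leq\|A\|_\op\|U\|_\op$, the map $U\mapsto B$ is $2\|A\|_\op$-Lipschitz. Hence $\sqrt\gamma$ is $4\|A\|_\op/\sqrt N$-Lipschitz, and \eqref{eq:poincare} gives
\[
\Var\gamma(U_\infty)\leq128\,\frac{\|A\|_\op^2}{N^2}\,\E\gamma(U_\infty)\longrightarrow0 .
\]

Next, we prove that $S(U_t)$ is asymptotically normal. Fix $r>0$. By Proposition \ref{prop:L2} at time $t-r$ and the monotonicity of \eqref{eq:plancherel}, the norms $\|h_u\|_{L^2}$ are bounded uniformly in $u\geq t-r$, for large $N$. Since $\gamma$ is a function of the double coset, the Cauchy-Schwarz inequality gives $\sup_{u\geq t-r}\E|\gamma(U_u)-2|\to0$. By \eqref{eq:dS},
\[
S(U_t)=e^{-r}S(U_{t-r})+\mathcal M,
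\]
where $\mathcal M$ is the final value of a continuous martingale started at $0$, whose bracket satisfies
\[
\int_{t-r}^te^{-2(t-u)}\gamma(U_u)\,du\longrightarrow1-e^{-2r}\quad\text{in probability}.
\]
By the Dambis-Dubins-Schwarz theorem, $\mathcal M$ converges in law to $\mathcal N(0,1-e^{-2r})$. By \eqref{eq:meanvar}, the other term has mean $\sqrt v+o(1)$ and variance at most $8e^{-2r}+o(1)$. Letting $r\to\infty$, we see that $S(U_t)$ converges in law to $\mathcal N(\sqrt v,1)$. The same argument for the stationary UBM shows that $S(U_\infty)$ converges in law to $\mathcal N(0,1)$. The event $\{S>\sqrt v/2\}$ now gives $\liminf d(t)\geq\erf(\sqrt{v/8})$.

For the upper bound, we observe that $S$ accounts for the whole second moment of $h_t$. This idea is borrowed from small subgraph conditioning \cite{Jan}. Let $\chi\sim\mathcal N(0,1)$ and $\ell=e^{\sqrt v\chi-v/2}$. For a bounded continuous function $F$, Proposition \ref{prop:L2} and the two limits above give
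\[
\limsup\|h_t-F(S)\|_{L^2}^2\leq e^v-2\,\E F(\chi+\sqrt v)+\E F(\chi)^2=\E\big(\ell-F(\chi)\big)^2 .
\]
Hence $\limsup2\bar d(t)\leq\E|F(\chi)-1|+\|\ell-F(\chi)\|_{L^2}$. Letting $F(\chi)$ tend to $\ell$ in $L^2$, we obtain
\[
\limsup\bar d(t)\leq\tfrac12\E|\ell-1|=\erf\big(\sqrt{v/8}\big).
\]
Since $d\leq\bar d$, the proof is complete.
\end{proof}

For $V=I$, we have $\|P\|_2=\sqrt k$ and $\|P\|_\op=1$, which gives the following special case.

\begin{cor}
Let the UBM start at the identity. For any $1\leq k\leq N$, the squared moduli of its first $k$ columns have a cutoff at $\log N+\frac12\log k$, and the profile is Gaussian if $k\to\infty$. In particular, at time $t=\frac32\log N+s$ with $s\in\R$ fixed,
\[
\dtv\Big(\big(|U_t^{ja}|^2\big)_{j,a=1}^N,\ \big(|U_\infty^{ja}|^2\big)_{j,a=1}^N\Big)\longrightarrow\erf\big(e^{-s}/\sqrt8\big).
\]
\end{cor}

\begin{rem}
In general, $\tau$ lies between $\frac12\log(Nk)$ and $\log N+\frac12\log k$. The lower value is attained by flat frames, such as the columns of the Fourier matrix. Two flat columns modulo phases therefore mix at time $\frac12\log N+O(1)$, while a single one mixes at time $\frac14\log N$ by Remark \ref{rem:flat}. The assumption $k\geq2$ in Theorem \ref{thm:main}(2) is thus necessary. When $k\geq2$ and $\frac Nk\|Q\|_2^2\to0$, the two bounds on $d$ in Theorem \ref{thm:main}(1) do not match, and we leave open the location of the cutoff for the moduli alone.
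\end{rem}

\begin{thebibliography}{99}

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BH} A.~D.~Barbour and P.~Hall, \emph{On the rate of Poisson convergence}, Math. Proc. Cambridge Philos. Soc. 95 (1984), 473--480.

\bibitem{BDKW} F.~Baudoin, N.~Demni, T.~Kuijper and J.~Wang, \emph{Brownian motion and stochastic areas on complex full flag manifolds}, arXiv:2504.09124.

\bibitem{Cor} J.~Corujo, \emph{On the spectrum and ergodicity of a neutral multi-allelic Moran model}, arXiv:2010.08809.

\bibitem{CP} K.~Coulibaly-Pasquier, \emph{Cutoff in separation profile for the flat torus, sphere, and projective spaces}, arXiv:2603.22997.

\bibitem{Dem} N.~Demni, \emph{Distributions of truncations of the heat kernel on the complex projective space}, Ann. Math. Blaise Pascal 21 (2014), no.~2, 1--20.

\bibitem{DS} P.~Diaconis and M.~Shahshahani, \emph{Generating a random permutation with random transpositions}, Z. Wahrsch. Verw. Gebiete 57 (1981), 159--179.

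\bibitem{EG} S.~N.~Ethier and R.~C.~Griffiths, \emph{The transition function of a Fleming-Viot process}, Ann. Probab. 21 (1993), 1571--1590.

\bibitem{Han} D.~Hanrahan, \emph{Sharp estimates for Jacobi heat kernels on a ball and on a simplex in the full range of parameters}, arXiv:2611.28330.

\bibitem{JM} V.~Jain and C.~Mizgerd, \emph{Total variation cutoff for Kac's walk on the sphere}, arXiv:2607.13401.

\bibitem{Jan} S.~Janson, \emph{Random regular graphs: asymptotic distributions and contiguity}, Combin. Probab. Comput. 4 (1995), 369--405.

\bibitem{Koi} K.~Koike, \emph{On the decomposition of tensor products of the representations of the classical groups: by means of the universal characters}, Adv. Math. 74 (1989), 57--86.

\bibitem{Kui} T.~Kuijper, \emph{Brownian motion and stochastic areas on complex partial flag manifolds with blocks of equal size}, arXiv:2511.06047.

\bibitem{LV} T.~M.~Liggett and A.~Vandenberg-Rodes, \emph{Stability on $\{0,1,2,\ldots\}^S$: birth-death chains and particle systems}, in Notions of Positivity and the Geometry of Polynomials, Birkh\"auser, 2011; arXiv:1009.4899.

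\bibitem{MM} E.~Meckes and M.~Meckes, \emph{Spectral measures of powers of random matrices}, Electron. Commun. Probab. 18 (2013), no.~78.

\bibitem{Mel} P.-L.~M\'eliot, \emph{The cut-off phenomenon for Brownian motions on compact symmetric spaces}, Potential Anal. 40 (2014), 427--509.

\bibitem{NP} I.~Nechita and C.~Pellegrini, \emph{Random pure quantum states via unitary Brownian motion}, Electron. Commun. Probab. 18 (2013); arXiv:1201.5333.

\bibitem{NSS} A.~Nowak, P.~Sj\"ogren and T.~Z.~Szarek, \emph{Genuinely sharp heat kernel estimates on compact rank-one symmetric spaces, for Jacobi expansions, on a ball and on a simplex}, arXiv:1905.10581.

\bibitem{Sal} J.~Salez, \emph{Cutoff for non-negatively curved diffusion processes}, preprint, 2025.

\bibitem{SC} L.~Saloff-Coste, \emph{Precise estimates on the rate at which certain diffusions tend to equilibrium}, Math. Z. 217 (1994), 641--677.

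\bibitem{Tav} S.~Tavar\'e, \emph{Line-of-descent and genealogical processes, and their applications in population genetics models}, Theoret. Population Biol. 26 (1984), 119--164.

\bibitem{ZKSS} K.~\.Zyczkowski, M.~Ku\'s, W.~S{\l}omczy\'nski and H.-J.~Sommers, \emph{Random unistochastic matrices}, J. Phys. A 36 (2003), 3425--3450.

\end{thebibliography}

\end{document}
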